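# One Multiplier, Two Distances: A Short Proof of Gauge Order Lifting for Rotation-Invariant Scaling Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a rotation to a probability-flow ODE can leave its marginals unchanged and still reduce the error of a solver. Anonymous (2026) proves this for exponentially rescaled linear images of circle-invariant laws with finite, nonzero second moment. For a nonzero scaling rate, one constant rotation raises the Wasserstein order of an order-$r$ Runge–Kutta method to at least $r+1$, while the trajectory order stays $r$. This note gives a shorter proof of the whole theorem, including its exact error formula and its sharpness claims. Both errors are read from one complex number, the ratio of the numerical to the exact one-step multiplier. Its distance from $1$ governs trajectories, and its distance from the unit circle governs laws. The proof needs no logarithms and no vector-valued expansions, and it also yields the symmetric-solver and multi-block versions. For constant linear gauges on Gaussian scaling paths, a determinant gives the pairing criterion and the optimal residual.

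## 1 Introduction

Many velocity fields carry the same family of distributions. The continuity equation

$$\partial_t p_t+\nabla\cdot(p_tv_t)=0$$

is unaffected by adding to $v_t$ a *gauge*, meaning a field $u_t$ with $\nabla\cdot(p_tu_t)=0$ (Horvat & Pfister, 2024). A numerical solver is affected. Anonymous (2026), called *the source paper* below, uses this difference to raise convergence orders. We take its Theorem 3, on exact global order lifting, as its main theorem. We also reprove its other headline result, Theorem 1 on Gaussian pairing.

Euler's method in the plane shows the idea. Write an expanding and rotating field as $\dot x=zx$, with $x\in\mathbb C$ and $z=c+i\omega$. One Euler step equals the exact step followed by multiplication by

$$q_h=e^{-hz}(1+hz)=1-\tfrac12(hz)^2+\tfrac13(hz)^3+O(h^4).$$

A particle lands in the right place if $q_h=1$. A rotation-invariant law is already correct if $|q_h|=1$. Compare two frequencies:

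$$\omega=0:\quad q_h=1-\tfrac12c^2h^2+O(h^3),\qquad\qquad \omega=c:\quad q_h=1-ic^2h^2+O(h^3).$$

For $c\ne0$, both multipliers lie at distance of order $h^2$ from $1$. The first leaves the unit circle at a right angle. The second moves along the tangent and stays within $O(h^3)$ of the circle. This tangency is the extra order.

The note turns this picture into three results.

- For Gaussian scaling paths and constant linear gauges, we derive the pairing criterion and the optimal residual without the normal form of skew-symmetric matrices (Theorem 1).
- For circle-invariant scaling paths with finite second moment, we prove the main theorem at full strength from the two distances above (Theorem 2). The complete proof is Appendix B.1.
- The same argument covers symmetric solvers and independently rotatable blocks (Corollary 3 and Theorem 4). It also identifies the single coefficient that decides whether the rotation gains a second order.

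## 2 Formulation and Background

This section fixes the notation for solvers and records where the ingredients come from.

### 2.1 The relative stability function

On a linear equation $\dot y=My$, a Runge–Kutta (RK) step of size $h$ multiplies the state by $P(hM)$. For explicit methods, $P$ is a real polynomial. We also allow $P$ to be a real power series converging near zero, in which case $h$ is taken small enough for convergence. We say that $P$ has *order* $r\ge1$ if

$$P(\zeta)=e^\zeta+\gamma\zeta^{r+1}+O(\zeta^{r+2}),\qquad\gamma\neq0. \tag{1}$$

The *relative stability function* is $q(\zeta)=e^{-\zeta}P(\zeta)$. Under (1),

$$q(\zeta)=1+\sum_{k\ge r+1}a_k\zeta^k,\qquad a_k\in\mathbb R,\qquad a_{r+1}=\gamma. \tag{2}$$

Throughout,

$$\theta=\frac{\pi}{2(r+1)}.$$

The final time $T>0$ is fixed and $h=T/n$. Asymptotic statements refer to $n\to\infty$ with the field fixed. For a random vector $U$, write $\|U\|_2=(\mathbb E|U|^2)^{1/2}$. The Wasserstein distance $W_2$ is the infimum of $\|U-V\|_2$ over couplings of two laws.

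### 2.2 Related work

The theorems reproved here are those of the source paper, whose order analysis expands $\log P$. The closest other argument is that of Hines (2026, Theorem 2). For a contracting planar Gaussian, he expands $|P|^2$ and obtains the same frequency and a covariance error $O(h^{r+1})$. His theorem does not include non-Gaussian laws, the Wasserstein identity, the trajectory order, or sharpness. Obzherin & Khrulkov (2026a) find the Euler cancellation and its even/odd obstruction. Obzherin & Khrulkov (2026b) study exact matching with step-dependent rotations, including the obstruction from odd-dimensional eigenspaces.

The tools below are classical. The function $q$ and the curve $|q|=1$ come from the theory of order stars (Wanner et al., 1978), and $\theta$ is one of the directions in which that curve leaves the origin. Separating amplitude from phase error is standard for oscillatory problems (van der Houwen & Sommeijer, 1987). Our formula for $q'$ in the Taylor case is Taylor's integral remainder in differentiated form. From the source paper we keep the identification of rotations with complex scalars, the paired gauge, and the standard coupling argument for two dilations of one law.

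## 3 Pairing for Gaussian Probability Flows

Let $p_t=\mathcal N(0,Se^{2tB}S)$ with $S\succ0$ and $B=B^\top$. Let $\lambda_j$ be the distinct eigenvalues of $B$, with multiplicities $m_j$. Call a constant real matrix $Q$ *admissible* if the flow of $x\mapsto SMS^{-1}x$, with $M=B+Q$, carries $p_0$ to $p_t$ for all $t$.

In the coordinates $y=S^{-1}x$, admissibility means $e^{tM}e^{tM^\top}=e^{2tB}$. By (1), the one-step covariance error is then

$$P(hM)P(hM)^\top-e^{2hB}=2\gamma h^{r+1}D(Q)+O(h^{r+2}),\qquad D(Q)=\tfrac12\big(M^{r+1}+(M^\top)^{r+1}\big).$$

**Theorem 1** (source paper, Theorem 1 and Eq. 9). *A matrix $Q$ is admissible if and only if $Q^\top=-Q$ and $QB=BQ$. Moreover,*

$$\min_{Q\text{ admissible}}\|D(Q)\|_{\mathrm F}^2=\sum_{j:\ m_j\text{ odd}}|\lambda_j|^{2(r+1)}, \tag{3}$$

*and planar rotations with frequencies $|\lambda_j|\tan\theta$ attain the minimum. In particular, an admissible $Q$ can cancel the leading covariance error exactly when every nonzero eigenvalue of $B$ has even multiplicity.*

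For $B\ne0$, dividing (3) by $\|D(0)\|_{\mathrm F}^2=\sum_jm_j|\lambda_j|^{2(r+1)}$ gives the square of the source paper's normalized residual.

Appendix A contains the proof. Its point is that $Q$ has a null vector in every odd-dimensional eigenspace of $B$, and on that vector the gauge changes nothing.

## 4 Global Order Lifting Beyond Gaussian Laws

We now replace the Gaussian assumption by a rotational symmetry and measure the error at time $T$.

### 4.1 Circle-invariant laws

Let $J$ be a real matrix with $J^\top=-J$ and $J^2=-I$. Let $Z$ be a random vector with finite second moment such that $e^{\alpha J}Z$ has the law of $Z$ for every real $\alpha$. For an invertible $S$, let $\mu_0$ be the law of $X_0=SZ$, and put $m_2=\|X_0\|_2^2$. The path and the field are

$$\mu_t=(e^{ct}I)_\#\mu_0,\qquad w(x)=S(cI+\omega J)S^{-1}x.$$

Let $X_T$ be the exact solution of $\dot x=w(x)$ from $X_0$. Let $\widehat X_T$ be the result of $n$ numerical steps from the same $X_0$, and let $\widehat\mu_T$ be its law. Set

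$$z=c+i\omega,\qquad q_h=q(hz),\qquad\rho_h=|P(hz)|,\qquad K=e^{cT}\sqrt{m_2}.$$

**Theorem 2** (main theorem; contains Theorem 3 of the source paper).

**(a)** *For all real $c,\omega$, and without assuming (1), we have $\widehat\mu_T=(\rho_h^nI)_\#\mu_0$ and*

$$W_2(\widehat\mu_T,\mu_T)=|\rho_h^n-e^{cT}|\sqrt{m_2}=K\,\big||q_h|^n-1\big|,\qquad \|\widehat X_T-X_T\|_2=K\,|q_h^n-1|. \tag{4}$$

*Suppose further that $P$ has order $r$, $c\ne0$, and $m_2>0$.*

**(b)** *For every $\omega$, the trajectory error $\|\widehat X_T-X_T\|_2$ is $\Theta(h^r)$.*

**(c)** *For $\omega=0$, the Wasserstein error is $\Theta(h^r)$.*

**(d)** *For $\omega=\pm c\tan\theta$, the Wasserstein error is $O(h^{r+1})$. More precisely, it is $\Theta(h^{r+1})$ if $a_{r+2}\ne0$, and $O(h^{r+2})$ if $a_{r+2}=0$.*

**(e)** *If $P(\zeta)=\sum_{k=0}^r\zeta^k/k!$, then $a_{r+2}\ne0$. Hence the order in (d) is exactly $r+1$ for Euler, Heun, classical RK3, and classical RK4.*

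The trajectory identity in (4) and the dichotomy in (d) go slightly beyond the source statement.

Appendix B.1 contains the proof. In outline, (4) shows that the two errors are asymptotic to $Kn$ times the distances from $q_h$ to the unit circle and to $1$. Up to a quadratic correction, the distance to the circle sees only the real part of $q_h-1$. The chosen frequency removes the first term of that real part and does not remove the next.

### 4.2 A second order for symmetric RK methods

By Theorem 2(d), a second order is gained exactly when $a_{r+2}=0$. Time symmetry forces this.

**Corollary 3** (source paper, Corollary 4). *In the setting of Theorem 2, let $c\ne0$, $m_2>0$, and $\omega=\pm c\tan\theta$. If $P$ has even order $r$ and $P(\zeta)P(-\zeta)=1$, then*

$$W_2(\widehat\mu_T,\mu_T)=O(h^{r+2}),\qquad\|\widehat X_T-X_T\|_2=\Theta(h^r).$$

*The Wasserstein order is exactly $4$ for implicit midpoint and exactly $6$ for two-stage Gauss–Legendre.*

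See Appendix B.2 for the proof. Symmetry is not necessary for the second gain. The explicit second-order polynomial $P=1+\zeta+\zeta^2/2+\zeta^3/8$, used by Liu & Brio (2024) for its energy accuracy, satisfies

$$q'=-\tfrac18\zeta^2(1+\zeta)e^{-\zeta}=-\tfrac18\zeta^2+O(\zeta^4).$$

Thus $a_4=0$, and the same rotation gives Wasserstein error $O(h^4)$.

### 4.3 Blocks with different growth rates

Split the space into orthogonal blocks, each with its own $J_j,S_j,c_j,\omega_j$ as in Section 4.1. Assume that $Z=(Z_j)_j$ has finite second moment and that $(e^{\alpha_jJ_j}Z_j)_j$ has the law of $Z$ for all angles $\alpha_j$. The blocks may be statistically dependent.

Put $X_{0,j}=S_jZ_j$, and let $\mu_t$ be the law of $(e^{c_jt}X_{0,j})_j$. On block $j$, use the field $S_j(c_jI+\omega_jJ_j)S_j^{-1}x_j$. Write $m_{2,j}=\|X_{0,j}\|_2^2$ and $\rho_{j,h}=|P(h(c_j+i\omega_j))|$.

**Theorem 4** (source paper, Theorem 5). *After $n$ steps,*

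$$W_2^2(\widehat\mu_T,\mu_T)=\sum_jm_{2,j}\big(\rho_{j,h}^n-e^{c_jT}\big)^2. \tag{5}$$

*Suppose that $P$ has order $r$ and some block has $c_j\ne0$ and $m_{2,j}>0$. Then the zero gauge has Wasserstein order exactly $r$, and the frequencies $\omega_j=|c_j|\tan\theta$ give order at least $r+1$. That order is exactly $r+1$ when $a_{r+2}\ne0$, as for the four methods in Theorem 2(e).*

Appendix B.3 obtains this by summing Theorem 2 over the blocks.

## 5 Comparison of the Proofs

The source paper has the only earlier proof of the full main theorem known to us. That proof is already elementary, so the saving lies in removing separate computations.

| Task | Source paper | This note |
|---|---|---|
| Accumulating $n$ steps | Take a complex logarithm, expand it, and return to the multiplier | One binomial bound serves both errors |
| Trajectory order | A separate $L^2$-valued expansion, then a check that its matrix coefficient does not annihilate $Z$ | An exact identity, from the norm formula already needed for $W_2$ |
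| Exact order $r+1$ | Two error terms of the logarithm of a Taylor polynomial, stated without derivation | $P'-P=-\zeta^r/r!$ |
| Symmetric methods | A new logarithmic expansion | The case $a_{r+2}=0$ of the main theorem |
| Gaussian obstruction | Real normal form of skew-symmetric matrices | A skew-symmetric matrix of odd size is singular |

For the planar Gaussian upper bound alone, the computation of Hines (2026) is about as short as the corresponding lines here. The simplification we claim concerns the full theorem.

## 6 Conclusion and Limitations

On circle-invariant scaling paths, gauge order lifting is the tangency of the curve $h\mapsto q(hz)$ to the unit circle. The law error, the trajectory error, and the sharpness claims all follow from this one multiplier.

As in the source theorems, the fields are linear and constant in time, and the grid is uniform. The source paper's time-varying criteria, approximate-score bounds, and experiments are separate results and are not revisited.

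## AI Use Statement

This note was written by an AI system. Its proofs use no numerical computation and have not been checked by a proof assistant.

## A Gaussian Pairing

*Proof of Theorem 1.*

**Admissibility.** The matrix $e^{tM}e^{tM^\top}$ is the unique solution of $\dot C=MC+CM^\top$ with $C(0)=I$. So it equals $e^{2tB}$ exactly when

$$Qe^{2tB}+e^{2tB}Q^\top=0\quad\text{for all }t.$$

The value at $t=0$ gives $Q^\top=-Q$, and the derivative there gives $QB=BQ$. Conversely, these two conditions imply the identity.

**Lower bound.** An admissible $Q$ restricts to a skew-symmetric map $Q_j$ on each eigenspace of $B$. If $m_j$ is odd, then $\det Q_j=\det Q_j^\top=-\det Q_j$, so $Q_j$ has a unit null vector $v_j$. Then $Mv_j=M^\top v_j=\lambda_jv_j$, and so $D(Q)v_j=\lambda_j^{r+1}v_j$. The $v_j$ are orthonormal, which gives

$$\|D(Q)\|_{\mathrm F}^2\ge\sum_{m_j\text{ odd}}|D(Q)v_j|^2=\sum_{m_j\text{ odd}}|\lambda_j|^{2(r+1)}.$$

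**Equality.** Group an orthonormal basis of each eigenspace into pairs, leaving one vector over if $m_j$ is odd. Set $Q=0$ on the leftover vectors. On each pair, set $Q=|\lambda_j|\tan\theta\,J$, where $J$ is the quarter turn.

On such a pair, $M=(\lambda_j/\cos\theta)e^{\pm\theta J}$. Since $(r+1)\theta=\pi/2$, the power $M^{r+1}$ is a real multiple of $J$, so $D(Q)$ vanishes there. Only the leftover vectors contribute, and they give (3). ∎

## B Order Lifting

### B.1 The main theorem

*Proof of Theorem 2.*

**Exact errors.** For $u=\alpha+i\beta\in\mathbb C$, put $Y_u=S(\alpha I+\beta J)Z$. Since $J^2=-I$, the map $u\mapsto\alpha I+\beta J$ respects sums, products, and real power series. Therefore

$$X_T=Y_{e^{Tz}},\qquad\widehat X_T=Y_{P(hz)^n},\qquad P(hz)^n=e^{Tz}q_h^n.$$

Writing $u=|u|e^{i\phi}$ gives $Y_u=|u|Se^{\phi J}Z$, which has the law of $|u|X_0$. This identifies both endpoint laws and shows that $\|Y_u\|_2=|u|\sqrt{m_2}$. As $Y_u-Y_v=Y_{u-v}$, the trajectory identity in (4) follows.

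Every coupling $(U,V)$ of the laws of $Y_u$ and $Y_v$ satisfies

$$\|U-V\|_2\ge\big|\|U\|_2-\|V\|_2\big|=\big||u|-|v|\big|\sqrt{m_2},$$

with equality for $(|u|X_0,|v|X_0)$. This proves (a).

**Reduction to one step.** For complex $x$ with $n|x|\le1$, the binomial theorem gives

$$|(1+x)^n-1-nx|\le\sum_{k\ge2}\frac{(n|x|)^k}{k!}\le(n|x|)^2.$$

Apply this to $x=q_h-1$ and to $x=|q_h|-1$. In both cases $nx=O(h^r)\to0$, so (4) becomes

$$\|\widehat X_T-X_T\|_2=(KT+o(1))\,\frac{|q_h-1|}{h},\qquad W_2(\widehat\mu_T,\mu_T)=(KT+o(1))\,\frac{\big||q_h|-1\big|}{h}. \tag{6}$$

**The orders.** By (2), $|q_h-1|\sim|\gamma||z|^{r+1}h^{r+1}$, which proves (b). Since $|1+x|=1+\operatorname{Re}x+O(|x|^2)$, equation (2) also gives

$$|q_h|-1=\sum_{k=r+1}^{2r+1}a_k\operatorname{Re}(z^k)\,h^k+O(h^{2r+2}). \tag{7}$$

For $\omega=0$, the first coefficient is $\gamma c^{r+1}\ne0$, which proves (c).

For $\omega=\pm c\tan\theta$, we have $z=(c/\cos\theta)e^{\pm i\theta}$, so

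$$\operatorname{Re}(z^k)=(c/\cos\theta)^k\cos k\theta.$$

This vanishes at $k=r+1$. It is nonzero for every other $k$ in the sum, because there $\pi/2<k\theta<\pi$. The sum includes $k=r+2$, since $r\ge1$. Now (6) and (7) prove (d).

Finally, for the Taylor polynomial,

$$q'(\zeta)=e^{-\zeta}\big(P'(\zeta)-P(\zeta)\big)=-e^{-\zeta}\zeta^r/r!.$$

The coefficient of $\zeta^{r+1}$ gives $(r+2)a_{r+2}=1/r!\ne0$. The four named methods have these stability polynomials with $r=1,2,3,4$, which proves (e). ∎

### B.2 Symmetric methods

*Proof of Corollary 3.* Symmetry gives $q(\zeta)q(-\zeta)=1$. For even $r$, the coefficient of $\zeta^{r+2}$ on the left is $2a_{r+2}$. Hence $a_{r+2}=0$, and Theorem 2(b) and (d) give both estimates.

For the two examples, $P(\zeta)=N(\zeta)/N(-\zeta)$, with $N=1+\zeta/2$ for midpoint ($r=2$) and $N=1+\zeta/2+\zeta^2/12$ for Gauss–Legendre ($r=4$). Using $q'=(P'/P-1)q$ and $q=1+O(\zeta^{r+1})$, we obtain respectively

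$$q'=\frac{\zeta^2\,q}{4-\zeta^2}=\frac{\zeta^2}{4}+\frac{\zeta^4}{16}+O(\zeta^5),\qquad q'=\frac{-\zeta^4\,q}{144-12\zeta^2+\zeta^4}=-\frac{\zeta^4}{144}-\frac{\zeta^6}{1728}+O(\zeta^8).$$

In both cases $a_{r+3}\ne0$ and $r+3\le2r+1$. The first nonzero term of (7) therefore has $k=r+3$, and (6) gives order exactly $r+2$. ∎

### B.3 Several blocks

*Proof of Theorem 4.* As in Appendix B.1, block $j$ of $\widehat X_T$ equals $\rho_{j,h}^nS_je^{\phi_jJ_j}Z_j$ for a deterministic angle $\phi_j$. By joint invariance, $\widehat\mu_T$ is the law of $(\rho_{j,h}^nX_{0,j})_j$. Coupling this vector with $(e^{c_jT}X_{0,j})_j$ has squared cost equal to the right side of (5).

No coupling does better. Its squared cost is a sum over the orthogonal blocks, and Theorem 2(a) bounds each summand below by the corresponding term of (5).

For the order claims, blocks with $m_{2,j}=0$ or $c_j=\omega_j=0$ contribute zero. Theorem 2(c)–(e) applies to each remaining block, and there is at least one. The terms of (5) are nonnegative, so the stated orders pass to the sum. ∎
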